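# The cost of adapting a particle filter by minimising the entropy criterion of its weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornebise, Moulines and Olsson (2008) tune the proposal kernel of a particle filter by freezing the random numbers and minimising either the negated entropy or the coefficient of variation of the weights. We determine how many particles this takes. We study one filter step in fixed dimension, started from an i.i.d. Gaussian sample, with uniform adjustment weights and global minimisation over affine Gaussian kernels. Let $K$ be the Kullback–Leibler divergence between the laws of the previous state after and before the new observation. In a linear Gaussian model with an outlying observation, the coefficient of variation needs $e^{(1+o(1))K}$ particles, which is optimal, whereas the entropy needs $e^{(3+o(1))K}$. Below this size the entropy-adapted filter fails completely, even in cases where the bootstrap filter succeeds. For log-concave models the worst-case exponent of the entropy is exactly $4$. For Rényi criteria of order less than one, the linear Gaussian model requires a sample size doubly exponential in $K$ for an accurate likelihood estimate.

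## 1. Introduction

A particle filter that tunes its own proposal must judge candidate kernels from simulated weights. Two summaries of the weights are in common use. The first is the coefficient of variation of Kong et al. (1994), or equivalently the effective sample size. The second is the Shannon entropy, or equivalently the perplexity (Cappé et al., 2008). Both belong to a family of Rényi criteria; see Huggins and Roy (2019) and Martino and Elvira (2026).

Cornebise et al. (2008, Theorem 4.2) proved that, for a fixed kernel, these summaries converge to a *chi-square distance* (CSD) and a *Kullback–Leibler divergence* (KLD). Their Algorithm 5.1 draws the ancestors and the noise variables once, minimises either summary over the kernel, and returns the resulting particles. It is tested on outlying observations, with uniform adjustment weights, and the two criteria perform alike. The limit theorem, however, is pointwise in the kernel. It does not say how large the sample must be for the minimiser to be useful.

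Later work on sample sizes favours the KLD. Chatterjee and Diaconis (2018) showed that a fixed proposal with concentrated log-weights needs about $\exp(\mathrm{KLD})$ draws, and suggested basing adaptation on the KLD in place of the variance. Related results are due to Sanz-Alonso (2018) and Cérou et al. (2022). All of these concern the true divergence, and Chatterjee and Diaconis warned that its estimates are likely to be poor diagnostics.

A second group of papers examines the optimisation of such estimates. Geffner and Domke (2021) and Dhaka et al. (2021) document large biases in high dimension. Closest to our work, McNamara et al. (2024) show that a different self-normalised surrogate of the KLD can prefer a very peaked proposal to the exact posterior. We know of no earlier sharp sample-size threshold for minimising the entropy criterion.

Here we obtain such thresholds for one step in fixed dimension, with a Gaussian incoming sample, uniform adjustment weights and affine Gaussian kernels. The main result is a lower bound (Theorem 4.2). Entropy adaptation needs the *cube* of the Chatterjee–Diaconis sample size in linear Gaussian models, and the *fourth power* in a scalar model where the sign of the state is also observed. Theorem 4.1 shows that these powers are exact, that no log-concave model is worse, and that the coefficient of variation loses nothing in the exponent. Theorem 4.3 treats Rényi orders below one. Section 5 compares the filters on a scalar autoregression, and the proofs are in the appendix.

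## 2. Informal presentation of the results

### 2.1. A bad kernel with a good entropy

Consider a scalar state and the proposal $\tilde\xi=s\epsilon$, where $\epsilon$ is standard normal and $s$ is tiny. All particles land near zero, so the observation has no effect on their relative weights. Up to a bounded factor depending on the ancestor, the weights are proportional to $e^{\epsilon_i^2/2}$.

The $N$ noise variables fill the interval $[-r,r]$, where $r=\sqrt{2\log N}$. The weights cancel the Gaussian density, so the weighted noise is nearly uniform on this interval. The entropy criterion is therefore about
$$
\frac1{2r}\int_{-r}^{r}\frac{\epsilon^2}{2}\,d\epsilon=\frac13\log N .
$$
The best kernel scores about $K$, because the observation also reweights the ancestors. The useless kernel thus wins as long as $\log N<3K$.

If the likelihood vanishes on a half-line, a shift of the kernel removes part of the interval. The uniform law on $[-r/2,r]$ gives the smallest value, $\frac14\log N$.

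### 2.2. Why nothing is worse

For any kernel of high perplexity, the weighted sample sees the target only through a ball in the space of the random numbers. If this ball carries a fair share of the target, the criterion is at least about $K$. If it does not, the target must extend far beyond the ball in some direction. Its restriction to the ball then has second moment at least one quarter of the squared radius, or one third if it is Gaussian. These are the constants found above.

The coefficient of variation rejects the bad kernel, because it is dominated by the few large weights near $\pm r$. Criteria of order below one hardly notice those weights, and give the bad kernel a score of order only $\log\log N$.

## 3. Notations and definitions

The dimension $d$ is fixed and $n\triangleq2d$. We write $\varphi$ for the standard normal density in any dimension, and identify densities with their measures. All limits are taken as $N\to\infty$. The model may depend on $N$, for instance through the observation.

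Let $\nu$ be the law of the previous state and $l(\xi,\tilde\xi)$ the unnormalised transition density. In a state space model, $l$ is the prior transition density times the likelihood. The target is
$$
\mu^*(\xi,\tilde\xi)\triangleq\frac{\nu(\xi)\,l(\xi,\tilde\xi)}{\mathcal Z},\qquad \mathcal Z\triangleq\iint\nu(\xi)\,l(\xi,\tilde\xi)\,d\xi\,d\tilde\xi .
$$
Let $\mu_1^*$ be its first marginal, with mean $m$ and covariance $\Gamma$, and set
$$
K\triangleq d_{\rm KL}(\mu_1^*\|\nu),\qquad K_\alpha\triangleq\frac1{\alpha-1}\log\int(\mu^*_1)^\alpha\nu^{1-\alpha}\quad(0<\alpha<1).
$$

For $\theta=(b,A,S)$ with $S$ invertible, let $R_\theta(\xi,\cdot)$ be the law of
$$
F_\theta(\xi,\epsilon)\triangleq b+A\xi+S\epsilon,\qquad\epsilon\sim\varphi,
$$
and let $r_\theta$ be its density. Given incoming particles $\xi_1,\dots,\xi_N$, draw independent uniform indices $I_1,\dots,I_N$ and independent standard normal vectors $\epsilon_1,\dots,\epsilon_N$. Put
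$$
\tilde\xi_i\triangleq F_\theta(\xi_{I_i},\epsilon_i),\qquad \omega_i\triangleq\frac{l}{r_\theta}(\xi_{I_i},\tilde\xi_i),\qquad w_i\triangleq\frac{\omega_i}{\sum_j\omega_j}.
$$
The criteria are
$$
\mathcal E_1(\theta)\triangleq\sum_iw_i\log(Nw_i),\qquad \mathcal E_\alpha(\theta)\triangleq\frac1{\alpha-1}\log\Big(\frac1N\sum_i(Nw_i)^\alpha\Big)\quad(\alpha\ne1),
$$
with the value $+\infty$ if all the $\omega_i$ vanish. Note that $\mathcal E_2=\log(1+\mathrm{CV}^2)$.

**Definition 3.1.** An *$\alpha$-adapted filter* returns the weighted sample at a measurable $\hat\theta$ satisfying $\mathcal E_\alpha(\hat\theta)\le\inf_\theta\mathcal E_\alpha(\theta)+1$.

For $\alpha=1$ and $\alpha=2$ this covers the two versions of Algorithm 5.1 of Cornebise et al. (2008), with adjustment multiplier function $\Psi\equiv1$. The tolerance is there because the infimum need not be attained.

**Definition 3.2.** Let
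$$
\zeta\triangleq\frac1{N\mathcal Z}\sum_i\omega_i,\qquad \Delta\triangleq\sup_{C\subset\mathbb R^n\ \mathrm{convex}}\Big|\sum_iw_i\mathbf 1_C(\xi_{I_i},\tilde\xi_i)-\mu^*(C)\Big| .
$$
A filter is *accurate* if $\zeta\to1$ and $\Delta\to0$ in probability.

Thus $\zeta$ is the ratio of the estimated to the true predictive likelihood.

## 4. Theoretical results

We work under two assumptions.

**(A1)** *The incoming particles are i.i.d. from $\nu=\varphi$ and equally weighted.*

**(A2)** *The function $l$ is log-concave on $\mathbb R^{n}$, and $0<\mathcal Z<\infty$.*

Any nondegenerate Gaussian $\nu$ reduces to (A1) by an affine change of variable. We begin with sufficient sample sizes.

**Theorem 4.1.** *Assume (A1, A2).*

1. *Every $1$-adapted filter is accurate if $\limsup K/\log N<1/4$. When $\mu^*$ is Gaussian, $\limsup K/\log N<1/3$ suffices.*
2. *For fixed $\alpha>1$, every $\alpha$-adapted filter is accurate if $\limsup K/\log N<1$.*

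The lower bounds concern two models.

**(G)** *The target $\mu^*$ is Gaussian, with a covariance matrix that does not depend on $N$.*

**(S)** *We have $d=1$ and, for fixed $a\neq0$, $\sigma_w>0$, $\sigma_v>0$ and some $y=y_N\to+\infty$,*
$$
l(\xi,\tilde\xi)=\mathcal N(\tilde\xi;a\xi,\sigma_w^2)\,\mathcal N(y;\tilde\xi,\sigma_v^2)\,\mathbf 1\{\tilde\xi>0\}.
$$

Model (G) covers every fixed nondegenerate linear Gaussian state space model, with an arbitrary observation. In model (S), the sign of the state is observed along with its noisy value.

**Theorem 4.2.** *Assume (A1, A2), and either (G) with $\kappa=3$ or (S) with $\kappa=4$.*

1. *The minimal value of the entropy criterion satisfies*
$$
\inf_\theta\mathcal E_1(\theta)=\min\Big\{K,\frac{\log N}\kappa\Big\}+o_{\mathbb P}(\log N).
$$
2. *If $\liminf K/\log N>1/\kappa$, then every $1$-adapted filter satisfies, in probability,*
$$
\Delta\to1,\qquad\zeta\to0,\qquad\frac{d_{\rm KL}(\mu^*\|\nu\otimes R_{\hat\theta})}{\log N}\to\infty .
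$$
*Under (G), moreover, its estimate of $m$ satisfies $\sum_iw_i\xi_{I_i}=o_{\mathbb P}(|m|)$.*

Both constants in Theorem 4.1(1) are therefore sharp. So is the constant in Theorem 4.1(2). Indeed, under (G) we have $K=|m|^2/2+O(1)$. If $\liminf K/\log N>1$, then with probability tending to one all incoming particles lie in a ball of vanishing $\mu_1^*$-mass. No choice of adjustment weights or kernel can then be accurate.

**Theorem 4.3.** *Assume (A1, A2) and (G), fix $0<\alpha<1$, and put*
$$
\rho_N\triangleq\frac{2(1-\alpha)K_\alpha}{\alpha\log\log N}.
$$
*If $\limsup\rho_N<1$, every $\alpha$-adapted filter is accurate. If $\liminf\rho_N>1$, every $\alpha$-adapted filter has $\zeta\to0$ in probability.*

Two natural remedies do not remove the failure in Theorem 4.2(2). Both remarks below are proved in Section A.4.

**Remark 4.1** (Fresh random numbers). Suppose that $R_{\hat\theta}$ is applied to a new, independent sample of ancestors and noise variables, of size $N^c$ for any fixed $c$. Then still $\Delta\to1$.

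**Remark 4.2** (A floor on the variance). Assume (G), $d=1$ and $K=O(\log N)$. Theorem 4.2(2) remains true if $S$ is fixed at the standard deviation of the optimal kernel and only $(b,A)$ is optimised.

The lower bounds concern global minimisation, which is what the algorithm prescribes. They make no claim about a local search, about non-uniform adjustment weights, or about the one-parameter scale family used in the experiment of Cornebise et al. (2008).

## 5. Application to state space models

Consider
$$
X_0\sim\mathcal N(0,1),\qquad X_1=aX_0+\sigma_wW,\qquad Y_1=X_1+\sigma_vV,
$$
with $a\neq0$, independent standard normal noises, and an outlier $Y_1=y\to\infty$. With $v\triangleq a^2+\sigma_w^2+\sigma_v^2$, we have
$$
m=\frac{ay}v,\qquad\Gamma=1-\frac{a^2}v,\qquad K\sim\frac{m^2}2,\qquad K_\alpha\sim\frac{\alpha K}{\alpha+(1-\alpha)\Gamma}.
$$

The bootstrap filter uses $\theta=(0,a,\sigma_w)$. The posterior law of $(X_0,W)$ has mean $(a,\sigma_w)y/v$ and a fixed covariance bounded by the identity. By Lemma A.4 below, this filter is accurate when the norm of that mean is at most $(1-c)\sqrt{2\log N}$, for a fixed $c>0$. When the norm exceeds $(1+c)\sqrt{2\log N}$, the sample misses the posterior. The critical sample sizes are thus as follows.

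| Filter | Critical sample size |
|---|---|
| Adapted by $\mathrm{CV}^2$, or any $\alpha>1$ | $\log N\sim K$ |
| Bootstrap | $\log N\sim(1+\sigma_w^2/a^2)K$ |
| Adapted by entropy | $\log N\sim3K$ |
| Adapted with $\alpha<1$ | $\log\log N\sim\dfrac{2(1-\alpha)K}{\alpha+(1-\alpha)\Gamma}$ |

If $\sigma_w^2<2a^2$, entropy adaptation is worse than no adaptation. For example, take $a=0.9$, $\sigma_w^2=0.19$ and $\log N\sim2K$. The bootstrap filter is then accurate, while the entropy-adapted filter has $\Delta\to1$, although its family contains both the bootstrap kernel and the optimal one.

The failure also affects the filter mean. The optimal kernel is Gaussian with mean
$$
\tau(\xi)=\frac{\sigma_w^2y+\sigma_v^2a\xi}{\sigma_w^2+\sigma_v^2},
$$
and $\mathbb E[X_1\mid Y_1=y]=\tau(m)$. Replacing $F_\theta$ by $2\tau(\xi)-F_\theta$ leaves every weight unchanged, so minimisers come in pairs. When $\liminf K/\log N>1/3$, Theorem 4.2(2) shows that the two estimates of the filter mean average to $\tau(0)+o_{\mathbb P}(y)$. If the tie is broken by a fair coin, the error is therefore at least
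$$
(1-o(1))\,\frac{a^2\sigma_v^2}{v(\sigma_w^2+\sigma_v^2)}\,y
$$
with probability at least $1/2-o(1)$.

## Appendix A. Proofs

Throughout, $r\triangleq\sqrt{2\log N}$ and $B_\rho$ is the open centred ball of radius $\rho$. For a density $f$, we write $f_B$ for $f$ conditioned on $B$, and $f_B(\psi)$ for the expectation of a function $\psi$ under $f_B$. Constants do not depend on $N$.

Put $z=(\xi,\epsilon)$, $Z_i\triangleq(\xi_{I_i},\epsilon_i)$ and
$$
f_\theta(z)\triangleq|\det S|\,\mu^*(\xi,F_\theta(z)),\qquad\Lambda\triangleq\sum_i\frac{\delta_{Z_i}}{N\varphi(Z_i)} .
$$
Then $f_\theta$ is a log-concave probability density, and it is Gaussian if $\mu^*$ is. Moreover,
$$
\zeta=\Lambda(f_\theta),\qquad w_i=\frac{f_\theta(Z_i)}{\zeta N\varphi(Z_i)},\qquad\Delta=\sup_{C\ \mathrm{convex}}\Big|\sum_iw_i\mathbf 1_C(Z_i)-f_\theta(C)\Big| .
$$
Each $Z_i$ has law $\varphi$, so $\mathbb E\Lambda(g)=\int g$ for nonrandom $g\geq0$.

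### A.1. Log-concave densities

We use the following known facts about a log-concave probability density $f$ in fixed dimension.

- **(F1)** Its marginals are log-concave, and so is $\rho\mapsto f(B_\rho)$ (Prékopa, 1973).
- **(F2)** If its covariance is $\Sigma$, then $\log\sup f=-\frac12\log\det\Sigma+O(1)$. In dimension one, with standard deviation $\sigma$, we have $\sup f\le1/\sigma$, and a deviation from the mean larger than $t\sigma$ has probability at most $e^{1-t}$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** If $f/\varphi$ is log-concave, then $\Sigma\preceq I$ (Brascamp and Lieb, 1976). Applied to exponential tilts of $f$, this gives the tail bound $2e^{-t^2/2}$ for each centred coordinate.
- **(F4)** If $f(B_\rho)=1-\eta>1/2$ and $t>1$, then $f(B_{t\rho}^c)\le(1-\eta)\{\eta/(1-\eta)\}^{(t+1)/2}$ (Borell, 1974).

Let $g$ be log-concave and integrable on $\mathbb R^n$, with supremum $G$, and let $0<\alpha<1$. Integrating $g(\alpha z+(1-\alpha)z_0)\ge g(z)^\alpha g(z_0)^{1-\alpha}$ over $z$ gives the first inequality below. The second follows by taking $\alpha=1/2$:
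$$
G^{1-\alpha}\int g^\alpha\le\alpha^{-n}\int g,\qquad\int_{\{g\le Ge^{-t}\}}g\le2^ne^{-t/2}\int g. \tag{A.1}
$$
In particular, $\int f\log f=\log\sup f+O(1)$. Since $\mu_1^*/\varphi$ is log-concave by Prékopa's theorem, (F2) and (F3) give
$$
\Gamma\preceq I,\qquad K=\tfrac12|m|^2-\tfrac12\log\det\Gamma+O(1). \tag{A.2}
$$

In the next two lemmata, $f$ runs through a sequence of log-concave probability densities on $\mathbb R^n$.

**Lemma A.1.** *Fix $t>1$. If $f(B_\rho)/f(B_{t\rho})\to1$ for some sequence of radii $\rho$, then $f(B_\rho)\to1$.*

*Proof.* Take any $\eta>0$ small enough that the bound in (F4) is at most $\eta/2$. If $f(B_\rho)<1-\eta$, condition $f$ on a larger centred ball chosen so that $B_\rho$ has conditional mass $1-\eta$. Applying (F4) to the conditioned density gives $f(B_\rho)/f(B_{t\rho})\le(1-\eta)/(1-\eta/2)$. This can happen only finitely often. ∎

**Lemma A.2.** *Let $B=B_1$ and suppose that $0<f(B)\to0$. Then $\liminf f_B(|z|^2)\ge1/4$. If the densities are Gaussian, then $\liminf f_B(|z|^2)\ge1/3$, and $f_B(|z|^2)\to1/3$ implies that the mean of $f_B$ tends to $0$.*

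*Proof.* We may assume that $f_B(|z|^2)\le1/2$, so that $f_B(B_{0.9})>1/3$. By (A.1) applied to $f\mathbf 1_B$, there is $z_0\in B_{0.9}$ with $f(z_0)\ge e^{-C_0}\sup_Bf$, where $C_0$ depends only on $n$.

*A distant point of high density.* Fix $D\ge1$ and suppose that $f<f(z_0)/e$ on the sphere of radius $D$ around $z_0$. For a unit vector $\mathbf e$, put $\psi(t)=f(z_0+t\mathbf e)/f(z_0)$, and let $t_0=0.05$. Log-concavity leaves two cases.

- If $\psi(t_0)\ge1/e$, then $\psi\ge1/e$ on $[0,t_0]$, $\psi\le e^{C_0D/t_0}$ on $[0,D]$, and $\psi(t)\le e^{-t/D}$ for $t\ge D$.
- If $\psi(t_0)<1/e$, then $\psi\ge\psi(t_0)$ on $[0,t_0]$, and $\psi(t)\le\psi(t_0)e^{-(t-t_0)/t_0}$ for $t\ge t_0$.

In both cases $\int_0^\infty\psi(t)t^{n-1}dt\le C(D,n)\int_0^{t_0}\psi(t)t^{n-1}dt$. Integrating over $\mathbf e$ gives $1\le C(D,n)f(B)$, which eventually fails. Hence there are points $p$ with
$$
|p|\to\infty,\qquad f(p)\ge e^{-C_0-1}\sup_Bf. \tag{A.3}
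$$

*Reduction to chords.* Disintegrate $f_B$ along the lines through $p$. Parametrise a chord of $B$ by arc length as $z(u)$, $-\ell<u<\ell$, with $u$ increasing towards $p$. Then
$$
|z(u)|^2=1-\ell^2+u^2 .
$$
The conditional density of $u$ is proportional to $f(z(u))|p-z(u)|^{n-1}$. The second factor is constant up to a factor $1+o(1)$. All error terms here and below are uniform over chords.

For $u<u'$ we have $z(u')=(1-\lambda)z(u)+\lambda p$ with $\lambda\le2/(|p|-1)$. By log-concavity and (A.3), $f(z(u'))\ge(1-o(1))f(z(u))$. The conditional density is thus within a factor $1+o(1)$ of its running supremum, which is nondecreasing.

A nondecreasing density on $(-\ell,\ell)$ is a mixture of uniform laws on intervals $(x,\ell)$. Each of these has second moment $(x^2+x\ell+\ell^2)/3\ge\ell^2/4$. The conditional mean of $|z|^2$ is therefore at least $1-3\ell^2/4-o(1)\ge1/4-o(1)$.

*The Gaussian case.* Now $f(z(u))=f(z(0))e^{\sigma u-ku^2/2}$ along the whole line, with $k\ge0$. Evaluating at $p$ and using (A.3) gives $k=o(1+|\sigma|)$. Up to a factor $1+o(1)$, the density of $|u|$ is proportional to $\cosh(\sigma u)e^{-ku^2/2}$. On $[0,1]$ the logarithmic derivative of this function satisfies
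$$
\sigma\tanh(\sigma u)-ku\ge u(\sigma\tanh\sigma-k)\ge-o(1). \tag{A.4}
$$
So the conditional mean of $u^2$ is at least $\ell^2/3-o(1)$, and that of $|z|^2$ is at least $1-2\ell^2/3-o(1)\geq1/3-o(1)$.

Finally, let $f_B(|z|^2)\to1/3$. Then $\ell\to1$ and the conditional mean of $u^2$ tends to $1/3$, both in $f_B$-probability. On chords where $|\sigma|$ is bounded away from zero, the middle term of (A.4) is at least $cu$ for some $c>0$, which is incompatible with these limits. Hence $\sigma$ and $k$ tend to $0$ in $f_B$-probability. So does the conditional mean of $z$, which is bounded. ∎

### A.2. A uniform law of large numbers

Let $\delta\triangleq(\log N)^{-2}$.

**Lemma A.3.** *Assume (A1). There are a level $T=(\log N)^{C_1}$, with $C_1$ depending only on $d$, and events $\Omega_N$ of probability tending to one, on which $\min_iN\varphi(Z_i)\ge r^{-n}$ and*
$$
\Big|\Lambda(g)-\int g\Big|\le\delta\Big(1+\int g\Big)\quad\text{for every log-concave }g\le N\varphi/T .
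$$

*Proof.* The first property follows from $\mathbb P(N\varphi(Z_1)<r^{-n})=O(r^{-2}/N)$.

For the second, we use the relative Vapnik–Chervonenkis (VC) inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let $0<u\le1$. With probability at least $1-1/N$, every set $E$ in a class of VC dimension $V$ satisfies
$$
|P_N(E)-P(E)|\le uP(E)+\frac{CV\log N}{uN}.
$$

Take $u=\delta/7$ and $J=\lceil C_2u^{-n}\rceil$, with $C_2$ a large constant. Consider the intersections of at most $J$ half-spaces with an annulus $\{s<|z|^2\le s'\}$. This class has VC dimension $O(J\log J)$ (Blumer et al., 1989), and its sections at fixed $\epsilon$ are sets of the same kind.

Apply the inequality first to the incoming particles and these sections, and integrate over $\epsilon$. Then apply it conditionally to the $Z_i$, which are i.i.d. from $(N^{-1}\sum_j\delta_{\xi_j})\otimes\varphi$. With probability at least $1-2/N$, the empirical measure $P_N$ of the $Z_i$ satisfies, on the whole class,
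$$
|P_N(E)-\varphi(E)|\le3u\varphi(E)+\frac{CJ^2\log N}{uN}.
$$

For $t>0$, let $D_t$ be the ball $\{N\varphi\ge Tt\}$. If $Q$ is an intersection of $J$ half-spaces, then
$$
\Lambda(Q\cap D_t)=\int_0^{N/(Tt)}P_N(Q\cap D_t\cap\{1/\varphi>s\})\,ds .
$$
The same formula with $\varphi$ in place of $P_N$ gives the volume of $Q\cap D_t$. The two therefore differ by at most $3u\operatorname{vol}(Q\cap D_t)+e_N/t$, where $e_N\triangleq CJ^2\log N/(uT)$.

Any bounded convex set $E$ with nonempty interior lies between polytopes $Q_-\subset E\subset Q_+$ with at most $J$ facets and $\operatorname{vol}Q_+\le(1+u)\operatorname{vol}Q_-$. To see this, use John's theorem to assume $B_1\subset E\subset\overline{B_n}$. Let $Q_+$ be cut out by the supporting half-spaces in the directions of an $\eta$-net of the sphere, where $\eta$ is a small multiple of $u$. Then $Q_+\subset(1+3n\eta)\overline E$, and we may take $Q_-=Q_+/(1+4n\eta)$. If $E$ has empty interior, let $Q_+$ be a hyperplane containing it and let $Q_-$ be empty. It follows that
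$$
|\Lambda(E)-\operatorname{vol}E|\le7u\operatorname{vol}E+e_N/t\quad\text{for all convex }E\subset D_t .
$$

Apply this to $E=\{g>t\}$ and integrate over $N^{-2}\le t\le N$. The error is at most $\delta\int g+3e_N\log N$. The levels $t<N^{-2}$ contribute at most $r^n/N$ to $\Lambda(g)$, and at most $\int(\varphi/N)^{1/2}$ to $\int g$. For $C_1$ large, these three additive terms sum to less than $\delta$. ∎

### A.3. Good kernels and flat kernels

The next lemma is a version of the sufficiency result of Chatterjee and Diaconis (2018), and uses their truncation argument.

**Lemma A.4.** *Let $\theta$ be nonrandom, and let $f_\theta$ have mean $z_0$ and covariance $\Sigma\preceq I$. Put $D\triangleq\frac12|z_0|^2-\frac12\log\det\Sigma$. If $\limsup D/\log N<1$, then the filter using $\theta$ is accurate and $\mathcal E_1(\theta)\le D+o_{\mathbb P}(\log N)$.*

*If $\limsup K/\log N<1$, there are a nonrandom $\theta^\circ$ and a constant $\gamma>0$ such that $\mathcal E_1(\theta^\circ)\le K+o_{\mathbb P}(\log N)$ and $\mathbb P(\max_iw_i(\theta^\circ)\le N^{-\gamma})\to1$.*

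*Proof.* Eventually $|z_0|\le r$. By (F2),
$$
\log(f_\theta/\varphi)(z)\le D+r\rho+\rho^2/2+O(1)\quad\text{when }|z-z_0|\le\rho. \tag{A.5}
$$
Let $E$ be this ball with $\rho=\sqrt r$. Chebyshev's inequality gives $f_\theta(E^c)\to0$, so $\Lambda(f_\theta\mathbf 1_{E^c})\to0$ in mean. By (A.5), Lemma A.3 applies to $f_\theta\mathbf 1_{E\cap C}$ for every convex $C$. This proves accuracy. The bound on $\mathcal E_1$ follows from (A.5) on $E$ and from $\log(Nw_i)\le\log N$ off $E$.

To define $\theta^\circ$, let $b+A\xi$ be the linear regression of $\tilde\xi$ on $\xi$ under $\mu^*$. Let $S$ be $r$ times the square root of the residual covariance. Then $z_0=(m,0)$ and $\Sigma=\operatorname{diag}(\Gamma,r^{-2}I)$, so $D=K+O(\log r)$ by (A.2).

Now take $\rho=cr$, with $c$ so small that (A.5) gives $f_{\theta^\circ}/\varphi\le N^{1-\gamma_1}$ on the ball, for some $\gamma_1>0$. By (F3) for $\xi$ and (F2) for $\epsilon$, the complement of the ball has mass at most $N^{-2\gamma_2}$ for some $\gamma_2>0$. By Markov's inequality, it contributes at most $N^{-\gamma_2}$ to $\zeta$ with probability tending to one. Since $\zeta\to1$, any $\gamma<\min(\gamma_1,\gamma_2)$ will do. ∎

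Write $z=(z',x)$, where $x$ is the first coordinate of $\epsilon$.

**Lemma A.5.** *Let $U=\mathbb R$ and $\kappa=3$, or $U=(-r/2,\infty)$ and $\kappa=4$. Let $q$ be a nonrandom log-concave function such that, uniformly in $|x|\le r$,*
$$
q(z',x)\le r^4\varphi(z'),\qquad\int q(z',x)\,dz'=(1+o(1))\mathbf 1_U(x).
$$
*Then $\mathbb P(\Lambda(q)\le3r)\to1$, and the weights proportional to $(q/\varphi)(Z_i)$ have $\mathcal E_1\le(1/\kappa+o_{\mathbb P}(1))\log N$.*

*Proof.* With probability tending to one, $|x_i|\le r$ for all $i$. The region $r-1<|x|\le r$ contributes $O(1)$ to $\mathbb E\Lambda(q)$. On $|x|\le r-1$ we have $N\varphi(x)\ge ce^{r}$, so $q\le N\varphi/T$ there.

Lemma A.3 now shows that, uniformly over intervals $E$, $\Lambda(q\mathbf 1\{x\in E\})$ equals the length of $E\cap U\cap[-r,r]$ up to $o_{\mathbb P}(r)$. The weighted law of $x_i/r$ therefore tends to the uniform law on $[-1,1]$ or on $[-1/2,1]$. Its second moment tends to $1/\kappa$. It remains to note that $\log(Nw_i)\le x_i^2/2+O(\log r)$. ∎

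We apply the lemma to both models. Under (G), write the conditional law of $\tilde\xi$ given $\xi$ as $\mathcal N(\tau(\xi),\eta\eta^{\mathsf T})$, and take
$$
F(\xi,\epsilon)=\tau(\xi)+\eta\,\big(h+h^{-1}m^{\mathsf T}\Gamma^{-1}\xi+h^{-2}x,\ \epsilon^{(2)},\dots,\epsilon^{(d)}\big)^{\mathsf T}.
$$
Half the square of the first entry is $h^2/2+m^{\mathsf T}\Gamma^{-1}\xi+O(1/h)$, which cancels the linear term of $\log\mu_1^*$. As $h\to\infty$ with the sample fixed, the normalised weights converge to those of
$$
q(z)=\mathcal N(\xi;0,\Gamma)\prod_{j=2}^d\varphi(\epsilon^{(j)}). \tag{A.6}
$$

Under (S), take $F(\xi,\epsilon)=s(\epsilon+r/2)$ and let $s\downarrow0$. The normalised weights converge to those of $q(z)=\psi(\xi)\mathbf 1\{\epsilon>-r/2\}$, where $\psi$ is the density proportional to $\varphi(\xi)e^{-a^2\xi^2/(2\sigma_w^2)}$.

Both functions satisfy the conditions of Lemma A.5. Since the criteria are continuous in the weights,
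$$
\inf_\theta\mathcal E_1(\theta)\le(1/\kappa+o_{\mathbb P}(1))\log N. \tag{A.7}
$$

### A.4. Proof of Theorems 4.1 and 4.2

Bounds in probability hold with deterministic error terms on events of probability tending to one. We intersect these events with $\Omega_N$, fix an arbitrary outcome in the intersection for each $N$, and argue deterministically. We may pass to subsequences. Note that $\max_i|Z_i|\le2r$ on $\Omega_N$.

Let $\theta$ be any parameter with $\zeta>0$, possibly depending on the sample. Put
$$
f\triangleq f_\theta,\qquad g\triangleq\min(f/\zeta,N\varphi/T),\qquad G\triangleq\sup g .
$$
The function $g$ is log-concave, and $g(Z_i)/(N\varphi(Z_i))=\min(w_i,1/T)$. In particular $\Lambda(g)\le1$. Lemma A.3 gives $\int g\le1+3\delta$ and
$$
\Big|\sum_i\min(w_i,1/T)\mathbf 1_C(Z_i)-\int_Cg\Big|\le3\delta\quad\text{for all convex }C. \tag{A.8}
$$
Define $R\geq0$ by the identity
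$$
N\varphi(z)/T=Ge^{(R^2-|z|^2)/2}, \tag{A.9}
$$
and let $B\triangleq B_R$. On $B$ we have $N\varphi/T>G$, so $g=f/\zeta$ there. Hence
$$
\beta\triangleq\int_Bg=f(B)/\zeta\le1+3\delta .
$$
If $\beta\to1$, then both $\int_{B^c}g$ and $\sum_i(w_i-1/T)_+$ tend to zero. By (A.8),
$$
\beta\to1\quad\Longrightarrow\quad\sup_{C\ \mathrm{convex}}\Big|\sum_iw_i\mathbf 1_C(Z_i)-f_B(C)\Big|\to0. \tag{A.10}
$$
In particular, *accuracy follows once $\beta\to1$ and $f(B)\to1$.*

Let $H\triangleq-\sum_iw_i\log w_i=\log N-\mathcal E_1(\theta)$. Let $\kappa=3$ if the targets are Gaussian, and $\kappa=4$ otherwise.

**Lemma A.6.** *Suppose that $\liminf H/\log N>0$. Then $R\le(1+o(1))r$, $\liminf\beta>0$, and*
$$
H\le\frac\beta2\big(R^2-f_B(|z|^2)\big)+o(\log N). \tag{A.11}
$$
*Moreover:*

*(a) If $f(B)\to0$, then $f_B(|z|^2)\ge(1/\kappa-o(1))R^2$. Consequently $\mathcal E_1(\theta)\ge(1/\kappa-o(1))\log N$.*

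*(b) If $\liminf f(B)>0$, then $f_B(|\xi-m|^2)=O(1)$ and*
$$
H\le\beta\big(\log N-K-\tfrac12f_B(|\epsilon|^2)\big)+o(\log N). \tag{A.12}
$$
*Consequently $\mathcal E_1(\theta)\ge K-o(\log N)$.*

*Proof.* Weights above $1/T$ contribute at most $\log T$ to $H$, and weights below $N^{-2}$ contribute $o(1)$. Call the other weights *moderate*. A set of moderate weights contributes at most $2\log N$ times its total weight.

The hypothesis and (A.8) therefore give $\liminf\int g>0$. Since $\int g\le G\operatorname{vol}B_{2r}+N\varphi(B_{2r}^c)$, we get $G\ge cr^{-n}$. By (A.9), $R\le(1+o(1))r$.

By (A.1), and by (A.8) applied to $\mathbb R^n$ and to $\{g>Ge^{-r}\}$, the moderate weights with $g(Z_i)\le Ge^{-r}$ have total weight $o(1)$. The remaining moderate weights satisfy, by (A.9),
$$
\log(1/w_i)\le\log T+r+\tfrac12(R^2-|Z_i|^2).
$$
Integrating (A.8) over the balls $\{|z|^2<s\}$, $0<s<R^2$, gives
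$$
\sum_i\min(w_i,1/T)(R^2-|Z_i|^2)_+\le\int_B(R^2-|z|^2)g(z)\,dz+3\delta R^2 .
$$
This proves (A.11), and hence $\liminf\beta>0$. Assertion (a) is Lemma A.2 after rescaling.

For (b), suppose that $f(B)\ge c>0$. The first marginal of $f$ is $\mu_1^*$, so $f_B(|\xi-m|^2)\le d/c$ by (A.2). Hence $|m|\le R+O(1)$ and
$$
f_B(|\xi|^2)=|m|^2+o(\log N).
$$
By Markov's inequality, the set $\{(\xi-m)^{\mathsf T}\Gamma^{-1}(\xi-m)\le2d/c\}$ has $f_B$-mass at least $1/2$. Its intersection with $B$ has volume at most $CR^d(\det\Gamma)^{1/2}$. Therefore $\beta/2\le CGR^d(\det\Gamma)^{1/2}$, and (A.9) gives
$$
\tfrac12R^2\le\log N+\tfrac12\log\det\Gamma+o(\log N).
$$
Insert the last two displays in (A.11) and use (A.2). ∎

*Proof of Theorem 4.1(1).* By Lemma A.4, at $\hat\theta$ we have $H\ge\log N-K-o(\log N)$. Since $\limsup K/\log N<1/\kappa$, case (a) of Lemma A.6 cannot occur along any subsequence. So (b) applies, and (A.12) forces
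$$
\beta\to1,\qquad f_B\big(|z-(m,0)|^2\big)=o(r^2).
$$
Next, (A.11) gives $R^2-|m|^2\ge(2/3-o(1))r^2$. Together with $R\le(1+o(1))r$, this implies that eventually $R\ge0.8r$ and $|m|\le0.6R$. Hence $f_B(B_{0.9R})\to1$, and Lemma A.1 gives $f(B)\to1$. ∎

*Proof of Theorem 4.1(2).* We have
$$
\max_iw_i(\hat\theta)^\alpha\le e^{\alpha-1}\sum_iw_i(\theta^\circ)^\alpha\le e^{\alpha-1}\max_iw_i(\theta^\circ)^{\alpha-1}.
$$
By Lemma A.4, $\max_iw_i(\hat\theta)\le N^{-\gamma}$ for some $\gamma\in(0,1)$. In particular $H\ge\gamma\log N$, so that $R^2\le3\log N$ by Lemma A.6.

Let $g'\triangleq\min(f/\zeta,N^{1-\gamma}\varphi)\le g$. Neither truncation changes any weight, so $\Lambda(g)=\Lambda(g')=1$. Lemma A.3 gives $\int g\to1$ and $\int(g-g')\to0$.

Let $B'\triangleq\{|z|^2<R^2-\gamma\log N\}$. Off $B'$, (A.9) gives $g'\le TGN^{-\gamma/2}$. At each point off $B'$, therefore, either $g\le GN^{-\gamma/4}$ or $g\le2(g-g')$. By (A.1), $\int_{(B')^c}g\to0$. Hence $\beta\to1$ and $f_B(B')\to1$. The radius of $B'$ is at most $R\sqrt{1-\gamma/3}$, so Lemma A.1 gives $f(B)\to1$. ∎

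*Proof of Theorem 4.2.* The upper bound in (1) follows from (A.7) and, along subsequences with $K\le\frac12\log N$, from Lemma A.4. The lower bound follows from the two cases of Lemma A.6, applied at $\hat\theta$.

For (2), (A.7) gives $H\ge(1-1/\kappa-o(1))\log N$. The assumption on $K$ excludes case (b) along every subsequence, so $f(B)\to0$. Combining (a) with (A.11) forces
$$
\beta\to1,\qquad R/r\to1,\qquad f_B(|z|^2)/R^2\to1/\kappa .
$$
Thus $\zeta=f(B)/\beta\to0$. By (A.10), the weight carried by $B$ tends to one. Since $f(B)\to0$, we get $\Delta\to1$.

Markov's inequality gives $f(B_{0.9R})\ge f(B)/2$ eventually. By (F1), for every fixed $t>1$,
$$
f(B_{tR})\le2^{10(t-1)}f(B)\to0. \tag{A.13}
$$
The data processing inequality for the partition $\{B_{tR},B_{tR}^c\}$ now yields
$$
d_{\rm KL}(\mu^*\|\nu\otimes R_{\hat\theta})=d_{\rm KL}(f\|\varphi)\ge f(B_{tR}^c)\log\frac1{\varphi(B_{tR}^c)}-\log2=(t^2-o(1))\log N ,
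$$
and $t$ is arbitrary.

Under (G), the last assertion of Lemma A.2 shows that the mean of $f_B$ is $o(r)$. Both $f_B$ and the sample live in $\overline{B_{2r}}$, so (A.10) for half-spaces gives $\sum_iw_iZ_i=o(r)$. Finally, $r=O(|m|)$ by (A.2). ∎

*Proof of Remarks 4.1 and 4.2.* For $t^2>\max(c,1)$, a fresh sample of size $N^c$ lies in $B_{tR}$ with probability tending to one. Remark 4.1 follows from (A.13).

The proof of Theorem 4.2(2) uses the family of kernels only through (A.7). For Remark 4.2 it is thus enough to obtain (A.7) with $S=\eta$. Here $|m|$ is of order $r$. Take
$$
F(\xi,\epsilon)=\tau(\xi)+\eta(r^{-2}+k\xi+\epsilon),\qquad k\triangleq mr^2/\Gamma ,
$$
so that $|k|$ is of order $r^3$. Then
$$
f_\theta(\xi,\epsilon)\propto\exp\Big\{-\frac{\xi^2}{2\Gamma}-\frac{(k\xi+\epsilon)^2}2-\frac{\epsilon}{r^2}\Big\}.
$$
Its marginal in $\epsilon$ is proportional to $\exp\{-\epsilon^2/(2+2k^2\Gamma)-\epsilon/r^2\}$, which is $1+o(1)$ on $[-r,r]$. For such $\epsilon$, the conditional law of $\xi$ is normal with mean $O(r^{-2})$ and standard deviation of order $r^{-3}$. Its density is therefore at most $Cr^3\varphi(\xi)$, and Lemma A.5 applies. ∎

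### A.5. Proof of Theorem 4.3

Put $M(\theta)\triangleq N^{-1}\sum_i(Nw_i)^\alpha$, so that $M(\hat\theta)\ge e^{-1}\sup_\theta M(\theta)$. We keep the notation of Section A.4.

At most $T$ weights exceed $1/T$, and they contribute at most $TN^{\alpha-1}$ to $M$. The function $g^\alpha\varphi^{1-\alpha}$ is log-concave, is at most $N\varphi/T$, and has integral at most $2$. By Lemma A.3, uniformly in $\theta$,
$$
M(\theta)=\int g^\alpha\varphi^{1-\alpha}+O(\delta). \tag{A.14}
$$

*Necessity.* Let $q$ be given by (A.6). Lemma A.5 gives $\Lambda(q)\le3r$, and Lemma A.3 gives $\Lambda(q^\alpha\varphi^{1-\alpha}\mathbf 1_{B_1})\ge c>0$. Hence $M(\hat\theta)\ge c'r^{-\alpha}$.

On the other hand, $g\le f/\zeta$, and Hölder's inequality in $\epsilon$ gives $\int f^\alpha\varphi^{1-\alpha}\le e^{-(1-\alpha)K_\alpha}$. Since $\delta=o(r^{-\alpha})$, (A.14) yields
$$
\zeta^\alpha\le Cr^\alpha e^{-(1-\alpha)K_\alpha}.
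$$
This tends to zero if $\liminf\rho_N>1$.

*Sufficiency.* The optimal kernel belongs to the family and has $f_\theta=f^*\triangleq\mu_1^*\otimes\varphi$. Truncating $(f^*)^\alpha\varphi^{1-\alpha}$ at $N\varphi/T$ lowers its integral by at most $(N/T)^{1-1/\alpha}$. So Lemma A.3 gives
$$
\Lambda\big((f^*)^\alpha\varphi^{1-\alpha}\big)\ge e^{-(1-\alpha)K_\alpha}-O(\delta).
$$
Also $\Lambda(f^*)\le\log r$ with probability tending to one, by Markov's inequality. If $\limsup\rho_N<1$, it follows from (A.14) that, at $\hat\theta$ and for some $\gamma\in(0,1)$,
$$
\int g^\alpha\varphi^{1-\alpha}\ge2r^{-\alpha(1-\gamma)}. \tag{A.15}
$$

By (A.1), the left side is at most $CG^{\alpha-1}$. Thus $G\le r^C$, and (A.9) gives $R\ge0.9r$ eventually.

Let $E\triangleq B_{\log r}$. By Hölder's inequality, $E^c$ contributes $o(1/r)$ to (A.15), and then $\int_Eg\ge r^{\gamma-1}$. Apply (F2) to the coordinates of the density $g/\int g$. Each has standard deviation $O(r^{1-\gamma}\log r)$ and mean $O(r^{1-\gamma}\log^2r)$. Hence, eventually,
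$$
\int_{B_{r/2}^c}g\le\exp(-r^{\gamma/2}). \tag{A.16}
$$
It follows that $f_B(B_{r/2})\to1$, and Lemma A.1 gives $f(B)\to1$.

It remains to prove that $\beta\to1$. Suppose that some $w_i>1/T$. Then $g(Z_i)=N\varphi(Z_i)/T\ge r^{-n}/T$ and $|Z_i|\ge R$. For $z\in E$, the point $(z+3Z_i)/4$ lies outside $B_{r/2}$, and log-concavity gives
$$
g\big((z+3Z_i)/4\big)\ge g(z)\big(g(Z_i)/G\big)^{3/4}.
$$
Integrating over $E$ yields $\int_{B_{r/2}^c}g\ge r^{-C}$, which contradicts (A.16). So no weight exceeds $1/T$, and (A.8) gives $\int g\to1$. By (A.16), $\beta\to1$. ∎
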